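# Differentiable and Polynomial Stabilization by Forwardstepping: Homogeneous Systems of Positive Degree, Planar Systems, and Power Integrator Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forwardstepping makes a control input smoother in time by adding differentiators to the reference dynamics. This paper asks whether it can also remove nonsmoothness from the feedback law itself. We introduce polynomial reference dynamics that globally extract odd roots of arbitrarily high order. With them, every homogeneous system of positive degree that has a continuous homogeneous stabilizer acquires a dynamic stabilizer of any prescribed finite differentiability. The stabilizer is polynomial if the weights and the original feedback are odd. The corresponding statement for degree zero is false.

Two necessary and sufficient conditions for local stabilization follow. A planar analytic system $\dot x=f(x,y)$, $\dot y=u$ has dynamic stabilizers of every finite differentiability exactly when it is continuously stabilizable and its linearization has no uncontrollable eigenvalue with positive real part. A lower-triangular chain of integrators with odd powers at least three and $C^2$ drift has a polynomial dynamic stabilizer exactly when the same eigenvalue condition holds. We also give planar examples with no locally Lipschitz static stabilizer, for which the proposed order increment is minimal among $C^1$ controllers that hold small constant loads at stable equilibria without displacement against the load.

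## I. Introduction

Many nonlinear systems can be stabilized by continuous feedback but not by differentiable feedback (see, e.g., [2]–[5], [9]). One cause is an uncontrollable eigenvalue of the linearization in the open right half-plane [2], which defeats every $C^1$ controller, static or dynamic. Static differentiable feedback can fail even without such an eigenvalue. For planar analytic systems, Dayawansa, Martin, and Knowles [4] characterize continuous stabilizability, and they give a sufficient condition for, and a separate obstruction to, differentiable static stabilization. For chains of power integrators, continuous stabilizers are available in great generality [5], [9], whereas the differentiable designs in [8], [10] restrict the powers or the growth of the drift.

Wang, Ren, and Cheah [1] propose forwardstepping, in which a reference is generated by dynamics whose order equals or exceeds that of the plant. Each added differentiator gives the control input one more time derivative, although the law that generates the reference may remain discontinuous. They also suggest that the order increment helps with problems that are otherwise intractable. This raises a question: *can finitely many differentiators make the feedback law itself differentiable, or even polynomial, when no static feedback of that regularity exists?*

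The difficulty is speed. Suppose that a plant needs a control of size $x^{1/q}$, with $q$ odd. The polynomial filter $\dot z=x-z^q$ has the right equilibrium, but its bandwidth is of order $z^{q-1}$, and the plant may outrun it. In this paper, we replace that filter by
$$
\Big(\frac{d}{dt}+|z|^2\Big)^{\ell}z=w,\qquad q=2\ell+1. \tag{1}
$$
We prove that (1) converges globally to the $q$-th root of a constant $w$, with bandwidth of order $|z|^2$ for every $\ell$. As a power of $|w|$, the bandwidth has exponent $2/q$, which tends to zero as differentiators are added. At the same time, fractional powers of $w$ become high powers of $z$. The order increment thus supplies both speed and regularity. We apply this to homogeneous systems of positive degree with continuous homogeneous stabilizers (Theorem 3), and we obtain exact local criteria for the two classes mentioned above (Theorems 4 and 5).

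The closest earlier ideas are the following. Coron and Praly [5] show that one added integrator can create continuous stabilizability, and that it preserves homogeneous stabilizability. Raising a nonsmooth virtual control to an odd power is the desingularization of [5], [6], and the case $\ell=1$ of (1) is of this kind. The unforced scalar equations (1) are the higher-order Abel equations, studied for their integrability in [11]. Recent separations between static and dynamic state feedback [15], [16] concern families of linear plants, and the topological obstructions surveyed in [14] concern the existence of continuous feedback. To our knowledge, the convergence of the forced system (1) and its use for removing nonsmoothness are new.

## II. Preliminaries

### A. Dynamic Stabilizers and Forwardstepping

A *dynamic stabilizer* for a plant with state $X$ is a finite-dimensional time-invariant controller $\dot\eta=\mathcal A(X,\eta)$, $u=\mathcal B(X,\eta)$, with $\mathcal A$ and $\mathcal B$ vanishing at the origin, that makes $(X,\eta)=0$ locally asymptotically stable. It is $C^\nu$, or polynomial, if $\mathcal A$ and $\mathcal B$ are. Throughout, $\nu\ge1$ is an integer. If solutions are not unique, stability refers to all solutions.

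For a plant of the form
$$
\dot x=f(x,y),\qquad \dot y=u, \tag{2}
$$
a *forwardstepping controller with $\ell$ differentiators* is
$$
z^{(\ell)}=\mathcal Z(x,z,\dots,z^{(\ell-1)}),\qquad u=\frac{d}{dt}U(z)-[y-U(z)]. \tag{3}
$$
As in [1], the first equation generates a reference and the second makes the plant track it. We allow a static map $U$ between $z$ and the reference for $y$. The error $\tilde y=y-U(z)$ satisfies $\dot{\tilde y}=-\tilde y$. Since a cascade of locally Lipschitz, locally asymptotically stable systems is locally asymptotically stable [12], we have the following.

*Property 1:* Let $f$ and $\mathcal Z$ be locally Lipschitz, and let $U$ be $C^2$ with $U(0)=0$. If the reference dynamics together with $\dot x=f(x,U(z))$ are locally asymptotically stable, then (3) stabilizes (2).

### B. Homogeneity and Curve Selection

Given weights $r_i>0$, a function $V$ has *weight* $D$ if $V(\lambda^{r_1}x_1,\dots,\lambda^{r_n}x_n)=\lambda^DV(x)$ for all $\lambda>0$. A vector field is *homogeneous of degree* $d$ if its $i$-th component has weight $r_i+d$.

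*Property 2 ([7]):* Let the origin be asymptotically stable for a continuous homogeneous vector field $F$. For each $D>\max_i r_i$, there is a positive definite $C^1$ function $V$ of weight $D$ with $\nabla V\cdot F<0$ off the origin.

*Property 3:* Let $H$ and $W\ge0$ be continuous on a compact set, with $H<0$ wherever $W=0$. Then $H\le-2a+K_0W$ for some $a,K_0>0$. This follows from compactness.

*Property 4 ([13]):* Let a set be defined by finitely many real-analytic inequalities and have the origin in its closure. Then there is an analytic arc that starts at the origin and lies in the set for all small positive values of its parameter.

## III. A Motivating Example

For $\ell\ge2$ and $q=2\ell+1$, consider the planar plant
$$
\dot x=y^2(x-y^q),\qquad \dot y=u. \tag{4}
$$
Both eigenvalues of its linearization are zero. The continuous virtual control $y=(2x)^{1/q}$ stabilizes the first equation.

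### A. Failure of Static Feedback

*Theorem 1:* No locally Lipschitz feedback $u=v(x,y)$ makes the origin of (4) locally asymptotically stable.

*Proof:* Suppose that $v$ does. We work in a small square about the origin in which $v$ has Lipschitz constant $L>0$ and there is no other equilibrium. Let $e=y^q-x$. Since $\dot x=0$ on the curve $e=0$, the function $v$ has a constant nonzero sign on each half of this curve.

Start from $(x_0,0)$ with $x_0>0$ small. The variable $x$ cannot decrease while $e<0$. Hence the solution reaches $e=0$ for a first time, at a point with $y=y_1$ and $y_1^q\ge x_0$. At that time $\dot e=qy_1^{q-1}v\ge0$, so $v>0$ on the upper half of the curve.

Afterwards, $e>0$ for as long as $y>0$. During this time, $\dot x=-y^2e$ and $\dot y\ge v(y^q,y)-Le\ge-Le$, which gives
$$
\frac{d}{dt}(y^3-3Lx)\ge0 .
$$
As $q>3$ and the square is small, $y^3-3Lx\ge y_1^3-3Ly_1^q\ge y_1^3/2$. The solution therefore cannot converge while $y>0$. It returns to $y=0$ with
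$$
-x\ge \frac{x_0^{3/q}}{6L}\ge2x_0 .
$$
The same argument applies with the signs reversed. Thus $|x|$ at least doubles at each return until the solution leaves the square, which contradicts stability. $\blacksquare$

*Remark 1:* Obstructions to differentiable static feedback in the plane go back to [4]. Theorem 1 is included to show that, for (4), no backstepping design with a locally Lipschitz control law can succeed.

### B. Reference Dynamics That Extract Roots

Let $\ell\ge1$, $q=2\ell+1$, and $\zeta=(\zeta_1,\dots,\zeta_\ell)$ with $\zeta_i\in\mathbb R^n$. Write $z=\zeta_1$, and denote the input by $\zeta_{\ell+1}=w$. We introduce
$$
\dot\zeta_i=\Gamma\,G_i(\zeta,w),\qquad G_i=\zeta_{i+1}-|z|^2\zeta_i,\qquad i=1,\dots,\ell, \tag{5}
$$
where $\Gamma>0$ is a gain. For a constant $\Gamma=K$, this is $(d/dt+K|z|^2)^\ell z=K^\ell w$. The coordinates $\zeta$ and $(z,\dots,z^{(\ell-1)})$ are then related by a triangular polynomial map with polynomial inverse, so (5) has the form required in (3).

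Define $\hat w=|z|^{2\ell}z$. A telescoping sum gives
$$
w-\hat w=\sum_{i=1}^{\ell}|z|^{2(\ell-i)}G_i . \tag{6}
$$
For constant $w$, the only equilibrium is given by $\hat w=w$ and $\zeta_i=|z|^{2i-2}z$.

Assign to $\zeta_i$ the weight $2i-1$, so that $w$ has weight $q$ and $G_i$ has weight $2i+1$. Define
$$
\rho=\Big(\sum_{i=1}^{\ell+1}|\zeta_i|^{2\,q!/(2i-1)}\Big)^{1/(2\,q!)} .
$$
This function has weight one, is smooth off the origin, and satisfies $|\zeta_i|\le\rho^{2i-1}$.

*Lemma 1:* Let $\Gamma=1$ and let $w$ be constant. Every solution of (5) exists for all $t\ge0$ and converges to the equilibrium. If $w\ne0$, the linearization at the equilibrium is Hurwitz.

*Proof:* Let $h(t)=\exp\int_0^t|z|^2$ and $\eta_i=h\zeta_i$. Then
$$
\dot\eta_i=\eta_{i+1}\ \ (i<\ell),\qquad \dot\eta_\ell=hw,\qquad \frac{d}{dt}h^2=2|\eta_1|^2 .
$$
The quantity $h^2+\sum_i|\eta_i|^2$ grows at most exponentially, and $h\ge1$. Hence the solution is global.

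If $w=0$, then $\eta_1$ is a polynomial in $t$. Either it vanishes identically, or it has some degree $k$ and $h$ grows like $t^{k+1/2}$. In both cases $\zeta_i=\eta_1^{(i-1)}/h\to0$.

If $w\neq0$, homogeneity allows us to take $|w|=1$. The component $\pi(t)$ of $\eta_1$ orthogonal to $w$ is a polynomial in $t$. Put $\alpha_i=w^T\eta_i$ for $i\le\ell$, and $\alpha_{\ell+1}=h$. Since $\alpha_1^{(\ell)}=h\ge1$, all the $\alpha_i$ are eventually positive. The variables $b_i=\ln\alpha_i-t$ then obey a consensus equation on a directed ring:
$$
\dot b_i=e^{b_{i+1}-b_i}-1\ \ (i\le\ell),\qquad
\dot b_{\ell+1}=e^{2(b_1-b_{\ell+1})}-1+\delta(t), \tag{7}
$$
where $\delta=|\pi|^2/h^2\ge0$.

The function $\min_ib_i$ is nondecreasing. Therefore $h\ge ce^t$ for some $c>0$, and $\delta$ is integrable and tends to zero. The derivative of $\max_ib_i$ is at most $\delta$, so $b$ is bounded and $\min_ib_i$ has a limit $b^*$.

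Every sequence $t_k\to\infty$ has a subsequence along which $b(t_k+\cdot)$ converges locally uniformly to a solution $\bar b$ of (7) with $\delta=0$. This solution satisfies $\min_i\bar b_i\equiv b^*$. If $\bar b_i(0)=b^*$, then $\dot{\bar b}_i(0)=0$, so the next variable on the ring also equals $b^*$ at time zero. Going around the ring, all of them do. Hence $b_i(t)\to b^*$ for every $i$. This gives $\alpha_i/h\to1$, and since $\pi^{(i-1)}/h\to0$, we obtain $\zeta_i\to w$.

Finally, linearize at $\zeta_i=w$. In the directions orthogonal to $w$, all eigenvalues equal $-1$. Along $w$, the variational equations are $\dot v_i=-v_i+v_{i+1}-2v_1$. The transfer function from $v_{\ell+1}$ to $v_1$ is $1/\Delta(s)$, where the characteristic polynomial is
$$
\Delta(s)=(s+1)^\ell+2\sum_{k=0}^{\ell-1}(s+1)^k=\frac{(s+2)(s+1)^\ell-2}{s}. \tag{8}
$$
We have $\Delta(0)=q$, and $|s+2|\,|s+1|^\ell>2$ whenever $\operatorname{Re}s\ge0$ and $s\ne0$. Thus $\Delta$ is Hurwitz. $\blacksquare$

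*Lemma 2:* There are a locally Lipschitz function $W(\zeta,w)\ge0$ of weight $q$ and constants $c_1,c_2>0$ with the following properties.

1) $W$ vanishes exactly where $G=0$, and $|w-\hat w|\le W$.

2) For any $C^1$ input $w(t)$ and continuous gain $\Gamma(t)>0$, the solutions of (5) satisfy, almost everywhere,
$$
\dot W\le-c_1\Gamma\rho^2W+c_2|\dot w| . \tag{9}
$$

In particular, $|w|+W$ is positive definite and comparable to $\rho^q$.

*Proof:* Off the origin, consider $\zeta'=\rho^{-2}G$, $w'=0$, where the prime denotes $d/d\tau$. This field is smooth and has degree zero. Hence $|\rho'|\le C\rho$, and its flow $\phi_\tau$ is complete and commutes with the dilations.

Let $E_i=\rho^{2(\ell-i)}G_i$, which has weight $q$. Since $G'=\rho^{-2}(\partial_\zeta G)G$, we have
$$
E'=B(\zeta,w)E, \tag{10}
$$
where the entries of $B$ are continuous off the origin and have weight zero. In particular, $\|B\|\le\beta$ for some $\beta$.

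We claim that each point $v$ with $\rho(v)=1$ has a neighborhood and a time $T_v\ge1$ for which $|E\circ\phi_{T_v}|\le|E|/2$ on that neighborhood.

- Suppose that $E(v)\neq0$. The orbit of $v$ is a reparametrized solution from Lemma 1. That solution is bounded, so $dt/d\tau=\rho^{-2}$ is bounded below by a positive constant. Thus $E(\phi_\tau v)\to0$, and the claim follows by continuity.
- Suppose that $E(v)=0$. Then $w\ne0$, the point $v$ is fixed, and $B(v)=\partial_\zeta G(v)$ is Hurwitz. Choose $T_v$ with $\|e^{B(v)T_v}\|<1/2$. The transition matrix of (10) depends continuously on the initial point, which gives the claim.

Take a finite subcover, and let $\bar T$ be the largest of its times. By homogeneity, the halving can be repeated along every orbit, so
$$
|E\circ\phi_\tau|\le e^{\beta\bar T}\,2^{-\lfloor\tau/\bar T\rfloor}|E| .
$$
Fix $T$ such that $|E\circ\phi_T|\le|E|/2$ everywhere, and define
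$$
W=C_0\int_0^T|E\circ\phi_\tau|\,d\tau,\qquad W(0)=0 .
$$
By (10), $W$ is bounded above and below by positive multiples of $|E|$. Choosing $C_0$ so that $W\ge\sqrt\ell\,|E|$ and using (6), we obtain 1). Moreover,
$$
W'=C_0(|E\circ\phi_T|-|E|)\le-c_1W
$$
for some $c_1>0$.

The function $W$ is locally Lipschitz off the origin and smooth where it is positive. Its partial derivatives have nonnegative weights, and $\partial_wW$ has weight zero. Hence $W$ is locally Lipschitz everywhere, and $|\partial_wW|\le c_2$ for some $c_2$. Where $W>0$, we have $\dot W=\Gamma\rho^2W'+\partial_wW\,\dot w$, which gives (9). At a time when $W=0$, its derivative is zero if it exists, so (9) holds there too. $\blacksquare$

### C. A Polynomial Controller and Its Order

For (4), the plant state $y$ can itself serve as $z$. Taking $\zeta_1=y$ and $\zeta_{\ell+1}=2x$ in (5) gives a controller with $\ell-1$ states:
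$$
u=K(\zeta_2-y^3),\qquad \dot\zeta_i=K(\zeta_{i+1}-y^2\zeta_i),\quad i=2,\dots,\ell. \tag{11}
$$
For $q=5$, this is simply $u=K(\zeta_2-y^3)$, $\dot\zeta_2=K(2x-y^2\zeta_2)$.

To compare orders, add a constant load $\sigma$ to the first equation of (4). We say that a controller *holds small loads* if, for each small $\sigma\ne0$, the closed loop has a Lyapunov stable equilibrium with $\sigma x\ge0$, and these equilibria tend to the origin as $\sigma\to0$. The sign condition permits exact rejection of the load or a displacement in its direction.

*Theorem 2:* For all sufficiently large $K$, the controller (11) globally asymptotically stabilizes (4) and holds small loads. Every $C^1$ dynamic state feedback that holds small loads, whatever its structure, has at least $\ell-1$ states.

*Proof:* With $w=2x$, $z=y$, and no load, we have $\dot w=-z^2w+2z^2(w-\hat w)$. By Lemma 2, the proper positive definite function $\mathcal V=|w|+W/(2c_2)$ satisfies, almost everywhere,
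$$
\dot{\mathcal V}\le-\tfrac12z^2|w|-\Big(\frac{c_1K}{2c_2}-3\Big)\rho^2W .
$$
The right side is negative definite for large $K$, which proves global asymptotic stability.

With a load, the equilibrium satisfies $y^q=2x$ and $y^2x=\sigma$. Thus $\sigma x>0$, and the equilibrium tends to the origin with $\sigma$. By homogeneity and odd symmetry, it suffices to check its stability at $y=1$. There the characteristic equation is
$$
(s-1)\Delta(s/K)+2(q+1)=0 .
$$
As $K\to\infty$, one root tends to $1-2(q+1)/q<0$. The other $\ell$ roots, divided by $K$, tend to those of $\Delta$. Hence the equilibrium is exponentially stable for large $K$.

Now let a $C^1$ controller with $j$ states hold small loads. At its equilibria $\sigma=y^2(y^q-x)$, so $y\ne0$, and $\sigma x\ge0$ implies $|x|\le|y|^q$. Let $J$ be the closed-loop Jacobian. The first row of $y^2I-J$ has at most one nonzero entry, whose modulus is
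$$
|2xy-(q+2)y^{q+1}|\le(q+4)|y|^{q+1}.
$$
The other rows remain bounded as $\sigma\to0$. On the other hand, the $j+2$ eigenvalues of $J$ have nonpositive real parts. Therefore
$$
|y|^{2(j+2)}\le|\det(y^2I-J)|\le C|y|^{2\ell+2}.
$$
Letting $\sigma\to0$ gives $j\ge\ell-1$. $\blacksquare$

*Remark 2:* For this task the necessary order increment is unbounded, although every plant (4) has only two states. The lower bound uses the load requirement. For stabilization alone, we have proved only that at least one state is needed.

## IV. Forwardstepping for Homogeneous Systems

Consider
$$
\dot x=f(x,y),\qquad x\in\mathbb R^n,\quad y\in\mathbb R^m, \tag{12}
$$
with $y$ regarded as the input. Give $x_i$ the weight $r_i>0$ and $y_j$ the weight $\mu_j>0$.

*Ass. 1:* The map $f$ is continuous, and $f_i$ has weight $r_i+d$ with $d>0$. There is a continuous asymptotically stabilizing feedback $y=\kappa(x)$ such that $\kappa_j$ has weight $\mu_j$.

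Choose $D>\nu\max_ir_i$, and let $V$ be the function of weight $D$ that Property 2 provides for $f(x,\kappa(x))$. Define the $C^\nu$ homeomorphism
$$
w_i(x)=\operatorname{sgn}(x_i)|x_i|^{D/r_i},\qquad i=1,\dots,n. \tag{13}
$$
By the Weierstrass theorem, there is a polynomial map $P$ so close to $\kappa\circ w^{-1}$ on the unit sphere that
$$
\nabla V(x)\cdot f\big(x,P(w(x))\big)<0\quad\text{whenever }|w(x)|=1. \tag{14}
$$
After fixing $P$, choose an odd $q=2\ell+1\ge3$ with $q>2D/d$ and $q\mu_j>\nu D$ for all $j$. The controller consists of (5), driven by (13), and
$$
y_j=U_j(z)=|z|^{q\mu_j/D}P_j(z/|z|),\qquad U(0)=0 . \tag{15}
$$
Each $U_j$ is smooth off the origin and homogeneous in the ordinary sense with exponent greater than $\nu$. It is therefore $C^\nu$.

*Theorem 3:* Under Ass. 1, the $C^\nu$ controller (5), (13), (15) has the following properties.

1) Every constant gain $\Gamma=K>0$ gives local asymptotic stability. Any prescribed compact set of states $(x,\zeta)$ lies in the region of attraction once $K$ is large enough.

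2) The polynomial gain $\Gamma=K(1+|x|^2+|\zeta|^2)^N$ gives global asymptotic stability for suitable $K$ and integer $N$.

3) Local asymptotic stability persists if continuous terms $o(\|(x,y)\|^{r_i+d})$ are added to $f_i$, where $\|(x,y)\|=\sum_i|x_i|^{1/r_i}+\sum_j|y_j|^{1/\mu_j}$.

4) If all $r_i$ and $\mu_j$ are odd integers and $\kappa(-x)=-\kappa(x)$, the controller can be chosen polynomial.

*Proof:* Give $\zeta_i$ the rescaled weight $(2i-1)D/q$. Then $W(\zeta,w(x))$ has weight $D$, $U_j$ has weight $\mu_j$, and $R=\rho^{q/D}$ is positive definite with weight one. For $\theta>0$, define
$$
\mathcal V=V+\theta W,\qquad
H=\nabla V\cdot f(x,U(z))+\theta c_2\Big|\frac{\partial w}{\partial x}f(x,U(z))\Big| .
$$
The function $\mathcal V$ is comparable to $R^D$, and $H$ is continuous with weight $D+d$.

Where $W=0$ and $R\neq0$, we have $|z|^q=|w|$ and $z/|z|=w/|w|$. By (14) and homogeneity, the first term of $H$ is negative there. Fix $\theta$ so small that $H<0$ on $\{W=0,\ R=1\}$. Property 3 and homogeneity then give $H\le-2aR^{D+d}+K_0R^dW$. Using (9), we obtain, almost everywhere,
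$$
\dot{\mathcal V}\le-2aR^{D+d}+\big(K_0R^{d-2D/q}-\theta c_1\Gamma\big)R^{2D/q}W . \tag{16}
$$
Since $d>2D/q$, the last term is nonpositive on a neighborhood of the origin when $\Gamma=K$. This neighborhood contains any prescribed sublevel set of $\mathcal V$ for large $K$, which proves 1). Since $R$ has polynomial growth, the gain in 2) makes the last term nonpositive everywhere, which proves 2).

Terms $\tilde f_i$ with $|\tilde f_i|\le\epsilon R^{r_i+d}$ add at most $C\epsilon R^{D+d}$ to (16). Hence there is an $\epsilon_0>0$ such that, near the origin,
$$
|\tilde f_i|\le\epsilon_0R^{r_i+d}\ \text{ for all }i\quad\Longrightarrow\quad\dot{\mathcal V}\le-aR^{D+d}. \tag{17}
$$
As $\|(x,U(z))\|\le CR$, this proves 3).

For 4), take $D$ to be an odd common multiple of the $r_i$. Then $w$ is an odd polynomial map and $\kappa\circ w^{-1}$ is odd. Replacing $P$ by its odd part does not increase the approximation error. Take $q$ to be a large odd multiple of $D$. If $P_{j,k}$ is the part of $P_j$ of ordinary degree $k$, then
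$$
U_j(z)=\sum_{k\text{ odd}}|z|^{q\mu_j/D-k}P_{j,k}(z).
$$
Every exponent of $|z|$ here is a nonnegative even integer, so $U$ is polynomial. $\blacksquare$

*Remark 3:* The hypothesis $d>0$ cannot be relaxed to $d\ge0$. The system $\dot x=x-y^3$, familiar from [3], has degree zero and the odd homogeneous stabilizer $y=(2x)^{1/3}$. Every $C^1$ dynamic controller leaves the eigenvalue $1$ in its closed-loop linearization.

*Remark 4:* With a constant gain and a locally Lipschitz $f$, Property 1 transfers the local conclusions to (2), at the cost of one derivative. The gain in 2) gives a dynamic feedback that need not have the form (3).

## V. Applications of Forwardstepping

### A. Planar Analytic Systems

Consider (2) with scalar $x$ and $y$, where $f$ is real analytic and $f(0,0)=0$. Every analytic planar single-input control-affine system whose input field is nonzero at the equilibrium is locally feedback equivalent to such a system. We use two conditions.

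**(C1)** Every neighborhood of the origin contains a point with $x>0>f$ and a point with $x<0<f$.

**(C2)** Either $f_y(0,0)\ne0$ or $f_x(0,0)\le0$.

By [4], (C1) is equivalent to stabilizability by continuous static feedback. Condition (C2) says that the linearization has no uncontrollable eigenvalue with positive real part.

*Theorem 4:* The following statements are equivalent.

1) Conditions (C1) and (C2) hold.

2) There is a $C^1$ dynamic stabilizer.

3) For every finite $\nu$, there is a $C^\nu$ forwardstepping stabilizer (3) with scalar $z$ and polynomial $\mathcal Z$.

If, in addition, some analytic arc $(x(t),y(t))$ through the origin satisfies $t\,x(t)>0$ and $t\,f(x(t),y(t))<0$ for small $t\neq0$, then the entire controller can be chosen polynomial.

*Proof:* Clearly 3) implies 2). Suppose that 2) holds. If (C1) failed, $|x|$ could not decrease on one side of $x=0$ near the origin. If (C2) failed, $f_x(0,0)>0$ would be a closed-loop eigenvalue. Thus 2) implies 1).

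Now assume 1). If $f_y(0,0)\ne0$ or $f_x(0,0)<0$, take $\ell=1$, $U(z)=z$, and a linear $\mathcal Z$ that makes the linearization Hurwitz. It remains to treat the case $\nabla f(0,0)=0$.

We first select a virtual control under which $x$ moves slowly. The set
$$
\{x>0,\ f<0,\ f^2\le x^3\}
$$
accumulates at the origin. Indeed, take a small point $(x,y)$ with $x>0>f$. If it is not in the set, then $f(x,y)<-x^{3/2}<f(x,0)$, because $f(x,0)=O(x^2)$. So $f=-x^{3/2}$ somewhere between $(x,0)$ and $(x,y)$. The same reasoning applies for $x<0$.

Apply Property 4 on each side, and reparametrize the two arcs so that $|x|=t^p$ with a common integer $p\ge2$. This gives $\kappa(x)=Y_\pm(|x|^{1/p})$ for $\pm x\ge0$, where $Y_\pm$ are analytic and vanish at zero. With $g(x)=f(x,\kappa(x))$, we have for small $x\neq0$
$$
xg(x)<0,\qquad |g(x)|\le C|x|^{1+1/p},\qquad|\kappa(x)|\le C|x|^{1/p}. \tag{18}
$$

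Choose an odd $q>(\nu+1)p$. Use (5) with $w=x$ and $\Gamma=1$, and put $\hat x=z^q$ and $U(z)=\kappa(z^q)$. The derivatives of $U$ up to order $\nu+1$ tend to zero at the origin, so $U$ is $C^{\nu+1}$.

Since $f_x=O(|x|+|y|)$, the system with $y=U(z)$ satisfies
$$
|\dot x-g(\hat x)|=|f(x,\kappa(\hat x))-f(\hat x,\kappa(\hat x))|\le C\rho^{q/p}W .
$$
If $x\hat x>0$, then $\operatorname{sgn}(x)g(\hat x)=-|g(\hat x)|$. If $x\hat x\le0$, then $|\hat x|\le|x-\hat x|\le W$, and (18) gives $|g(\hat x)|\le C\rho^{q/p}W$. In both cases, after enlarging $C$, we have almost everywhere
$$
\frac{d|x|}{dt}\le-|g(\hat x)|+C\rho^{q/p}W,\qquad|\dot x|\le|g(\hat x)|+C\rho^{q/p}W .
$$
By (9), the function $\mathcal V=|x|+W/(2c_2)$ satisfies
$$
\dot{\mathcal V}\le-\tfrac12|g(\hat x)|-\Big(\frac{c_1}{2c_2}-2C\rho^{q/p-2}\Big)\rho^2W .
$$
Since $q/p>2$, the right side is negative definite near the origin. Property 1 now gives 3).

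For the last assertion, we may again assume $\nabla f(0,0)=0$. Reparametrize the given arc so that $x=t^p$, where $p$ is odd. Along the arc, $f$ vanishes to an odd order. We may assume that this order exceeds $p$, for the following reason. The difference $f(x,y)-f(0,y)=O(|x|(|x|+|y|))$ has order greater than $p$ along the arc. If the order of $f$ is at most $p$, then $f(0,y(t))$ has that same odd order. Hence $f(0,y)=cy^k+O(y^{k+1})$ with $c\ne0$ and odd $k\ge3$. We then replace the arc by $x=t^{3k-2}$, $y=-\operatorname{sgn}(c)t^3$, along which $f=-|c|t^{3k}+O(t^{3k+1})$.

Replace $y(t)$ by a Taylor polynomial $Y(t)$ of sufficiently high degree, which preserves the leading term of $f$ along the arc. Then $\kappa(x)=Y(x^{1/p})$ satisfies (18). With $q=3p$, the map $U(z)=Y(z^3)$ is polynomial, and the preceding stability proof applies. $\blacksquare$

*Remark 5:* Theorem 4 is a converse to the eigenvalue condition of [2] for continuously stabilizable plants of this class. Whenever that condition holds, finitely many differentiators remove every obstruction to $C^\nu$ stabilization.

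### B. Chains of Power Integrators

Consider
$$
\dot x_i=x_{i+1}^{p_i}+\varphi_i(x_1,\dots,x_i),\quad i=1,\dots,n,\qquad x_{n+1}=y,\quad\dot y=u, \tag{19}
$$
where the $p_i\ge3$ are odd, the $\varphi_i$ are $C^2$, and $\varphi_i(0)=0$. Let $a_i=(\partial\varphi_i/\partial x_i)(0)$.

*Theorem 5:* The system (19) has a $C^1$ dynamic stabilizer if and only if $a_i\le0$ for all $i$. In that case it has a polynomial forwardstepping stabilizer (3), which depends only on the numbers $p_i$ and $a_i$.

*Proof:* The $a_i$ are uncontrollable eigenvalues of the linearization, which proves necessity. For sufficiency, let $I_0=\{i:a_i=0\}$ and $I_-=\{i:a_i<0\}$. If $I_0$ is empty, take $\dot z=-z$ and $U=0$. Assume henceforth that it is not.

*Reduction to a homogeneous chain.* Let $d=2/N$ with $N$ odd, and define
$$
r_1=1,\qquad p_ir_{i+1}=\begin{cases}r_i+d,&i\in I_0,\\ r_i,&i\in I_-.\end{cases}
$$
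As $N\to\infty$, we have $r_i\to1/(p_1\cdots p_{i-1})$. So for large $N$,
$$
2r_i>r_i+d,\qquad r_j>r_i+d\quad(j<i). \tag{20}
$$
All the weights are ratios of odd integers. Multiplying them and $d$ by a common odd integer, we may assume that the weights are odd integers.

Put $\bar x_i=x_i$ for $i\in I_0\cup\{n+1\}$. For $i\in I_-$, in decreasing order of $i$, put $\bar x_i=\bar x_{i+1}^{p_i}/|a_i|$. Each $\bar x_i$ has weight $r_i$. The reduced system
$$
\dot x_i=\bar x_{i+1}^{p_i},\qquad i\in I_0, \tag{21}
$$
is homogeneous of degree $d$. After renumbering, it reads $\dot\xi_j=\gamma_j\xi_{j+1}^{k_j}$ with $\gamma_j>0$ and $k_j$ odd. Its last variable is the input $y$, and $\xi_j$ has an odd weight $s_j$.

*An odd continuous stabilizer.* We use the induction of [5], recalled here to check oddness. The first equation is stabilized by $\xi_2=-\xi_1^{s_2/s_1}$. Suppose that $\xi_{j+1}=\kappa(\xi_1,\dots,\xi_j)$ is an odd homogeneous stabilizer of the first $j$ equations. By the approximation in Sec. IV, we may take $\kappa$ smooth off the origin. For a large odd $b$, both $\kappa^b$ and $\kappa^{b+1}$ are $C^1$. Take $V$ of weight $(b+1)s_{j+1}$ from Property 2, and define
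$$
V_+=V+\int_\kappa^{\xi_{j+1}}(\tau^b-\kappa^b)\,d\tau,\qquad S=\frac{\partial V_+}{\partial\xi_{j+1}}=\xi_{j+1}^b-\kappa^b .
$$
The function $V_+$ is $C^1$, homogeneous, and positive definite, and $\dot V_+<0$ at nonzero points with $S=0$. By Property 3, the odd homogeneous feedback $\xi_{j+2}=-KS^{s_{j+2}/(bs_{j+1})}$ makes $\dot V_+$ negative definite for large $K$. This completes the induction.

Theorem 3 now gives a polynomial controller for (21) with $\Gamma=1$, together with a function $\mathcal V$ of weight $D$ satisfying (17).

*Stability of the full system.* Apply this controller to the first $n$ equations of (19), with $y=U(z)$. Let $e_i=x_i-\bar x_i$, and for $0<\epsilon<1$ define
$$
\mathcal N=\max\Big\{\mathcal V^{1/D},\ \max_{i\in I_-}\big(|e_i|/\epsilon^i\big)^{1/r_i}\Big\}.
$$
This function is positive definite and locally Lipschitz off the origin. Below, the constants in $O(\cdot)$ are independent of $\epsilon$, and $o(\cdot)$ refers to $\mathcal N\to0$.

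Both $x_i$ and $\bar x_i$ are $O(\mathcal N^{r_i})$. Hence, using (20) for the second estimate,
$$
x_{i+1}^{p_i}-\bar x_{i+1}^{p_i}=O(\epsilon^{i+1})\,\mathcal N^{p_ir_{i+1}},\qquad
\varphi_i=a_ix_i+o(\mathcal N^{r_i+d}).
$$
For $i\in I_0$, it follows that
$$
\dot x_i=\bar x_{i+1}^{p_i}+[O(\epsilon)+o(1)]\,\mathcal N^{r_i+d}. \tag{22}
$$
In addition, $\dot y=O(\mathcal N^{r_{n+1}+2D/q})$ by homogeneity of $U$ and $G_1$. Together with (22), this yields $\dot{\bar x}_i=o(\mathcal N^{r_i})$ for all $i$. For $i\in I_-$, we therefore have
$$
\dot e_i=a_ie_i+[O(\epsilon^{i+1})+o(1)]\,\mathcal N^{r_i}. \tag{23}
$$

Fix $\epsilon$ small, and then restrict to a small neighborhood of the origin. When $\mathcal V^{1/D}$ attains the maximum in $\mathcal N$, (22) and (17) give $\dot{\mathcal V}\le-c\,\mathcal N^{D+d}$. When the term with $e_i$ attains it, $|e_i|=\epsilon^i\mathcal N^{r_i}$, and (23) gives $d|e_i|/dt\le a_i|e_i|/2$. Thus $\dot{\mathcal N}\le-c'\mathcal N^{1+d}$ almost everywhere, for some $c'>0$. Property 1 completes the proof. $\blacksquare$

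*Remark 6:* The smooth design of [8] takes the powers to be nonincreasing and requires $\varphi_i$ to vanish to order $p_i$. Such conditions are relaxed for $C^1$ static feedback in [10]. Theorem 5 needs no ordering of the powers, and its only condition on the $C^2$ drift is the necessary one. Its conclusion is local and its controller dynamic, whereas the designs in [8]–[10] are global and static.

## VI. Conclusion

In this paper, we have shown that the order increment of forwardstepping can be exchanged for regularity of the feedback law. The reference dynamics (1) extract an arbitrarily high odd root without the loss of bandwidth suffered by a first-order filter. They convert continuous homogeneous stabilizers of positive-degree systems into dynamic stabilizers of any finite differentiability, and into polynomial ones under odd symmetry. For planar analytic systems with a nonzero input field, and for the chains (19), an uncontrollable unstable eigenvalue is the only obstacle between local continuous stabilization and local differentiable dynamic stabilization. We have not determined whether $C^\infty$ controllers exist without the symmetry in Theorem 3 or the two-sided arc in Theorem 4.

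## References

[1] H. Wang, W. Ren, and C. C. Cheah, "A differential-cascaded paradigm for control of nonlinear systems," arXiv:2012.14251, 2020.

[2] R. W. Brockett, "Asymptotic stability and feedback stabilization," in *Differential Geometric Control Theory*. Birkhäuser, 1983, pp. 181–191.

[3] M. Kawski, "Stabilization of nonlinear systems in the plane," *Systems & Control Letters*, vol. 12, 1989.

[4] W. P. Dayawansa, C. F. Martin, and G. Knowles, "Asymptotic stabilization of a class of smooth two-dimensional systems," *SIAM J. Control Optim.*, vol. 28, 1990.

[5] J.-M. Coron and L. Praly, "Adding an integrator for the stabilization problem," *Systems & Control Letters*, vol. 17, pp. 89–104, 1991.

[6] L. Praly, B. d'Andréa-Novel, and J.-M. Coron, "Lyapunov design of stabilizing controllers for cascaded systems," *IEEE Trans. Autom. Control*, vol. 36, 1991.

[7] L. Rosier, "Homogeneous Lyapunov function for homogeneous continuous vector field," *Systems & Control Letters*, vol. 19, 1992.

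[8] W. Lin and C. Qian, "Adding one power integrator: A tool for global stabilization of high-order lower-triangular systems," *Systems & Control Letters*, vol. 39, 2000.

[9] C. Qian and W. Lin, "A continuous feedback approach to global strong stabilization of nonlinear systems," *IEEE Trans. Autom. Control*, vol. 46, 2001.

[10] W. Tian, C. Zhang, C. Qian, and S. Li, "Global stabilization of inherently non-linear systems using continuously differentiable controllers," *Nonlinear Dynamics*, vol. 77, 2014.

[11] J. F. Cariñena, P. Guha, and M. F. Rañada, "Higher-order Abel equations: Lagrangian formalism, first integrals and Darboux polynomials," *Nonlinearity*, vol. 22, 2009.

[12] M. Vidyasagar, "Decomposition techniques for large-scale systems with nonadditive interactions: Stability and stabilizability," *IEEE Trans. Autom. Control*, vol. 25, 1980.

[13] S. Łojasiewicz, *Ensembles semi-analytiques*. IHÉS lecture notes, 1965.

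[14] W. Jongeneel and E. Moulay, *Topological Obstructions to Stability and Stabilization*. Springer, 2023.

[15] X. Zeng, N. Ozay, and M. Sznaier, "Benefits of linear dynamic state feedback in co-stabilization," arXiv:2609.23692, 2026.

[16] A. Shakouri, M. Heidema, and H. J. van Waarde, "Robust stabilization of discrete-time linear systems requires nonlinear dynamic feedback," arXiv:2608.19010, 2026.
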